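# A Short Proof of the Flow Matching KL Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Kullback–Leibler (KL) error bound of Su, Hu, Pi and Liu: under their regularity assumptions, a flow matching loss of at most $\epsilon^2$ implies $\mathrm{KL}(p_1\|q_1)\le A_1\epsilon+A_2\epsilon^2$. We integrate the log density ratio along a true trajectory and a learned trajectory that end at the same point. This reduces the bound to an increment of one explicit scalar function, so no estimate of the learned score is needed. The argument proves both inequalities of the original theorem and removes an exponential factor from $A_1$ and $A_2$. A small change extends it to Gaussian sources, which the original assumptions exclude.

**Keywords:** Flow Matching, KL Error Bounds, Method of Characteristics, Stein's Identity

## 1 Introduction

We reprove the main theorem of Su et al. (2025, Theorem 3.1) and lower its constants. Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023) fits a velocity field $v$ to a field $u$ that carries a source density to the data density. Samples are then produced by solving the ODE of $v$. The theorem says that, for regular fields, a mean squared velocity error of $\epsilon^2$ costs at most $A_1\epsilon+A_2\epsilon^2$ in KL divergence.

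Lu et al. (2022) and Albergo et al. (2023) express the KL divergence as the pairing of the velocity error with the score error $\nabla\log p_t-\nabla\log q_t$. The main work of Su et al. (2025) is to estimate that score error. They derive a vector PDE for it, differentiate its weighted $L_2$ norm, and bound five terms before applying Grönwall's inequality. One of these terms contains the Hessian of $\log q_t$ and requires a further integration by parts.

Our proof uses only the scalar transport equation for $\log(p_t/q_t)$ and never differentiates it. The forcing term of this equation does not involve $q_t$, and it has mean zero along the true flow. We may therefore subtract its value on the true trajectory from its value on the learned one. The product rule and the usual stability estimate for ODEs bound the difference. These tools are known, and Appendix A credits them and discusses the closest recent work.

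**Contributions.**

- **A Short Proof with Smaller Constants.** Both inequalities of the theorem follow from one chain-rule computation (Lemma 3.1). The constants decrease by the factor $\exp\int_0^1(K+B_pM)\,dt$ (Theorem 3.1).
- **Unbounded Scores and Velocities.** The same argument gives a bound of the same form without uniform bounds on the score or the velocities (Proposition 4.1).

**Organization.** Section 2 fixes the setting, Section 3 states the identity and the theorem, and Section 4 gives the extension. Appendix A covers related work. Appendices B.1 and B.2 contain the entire proof of the theorem, and Appendix B.3 proves the extension.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $f_t(x)$ for $f(x,t)$. The operators $\nabla$ and $\operatorname{div}$ act on $x$.

## 2 Preliminaries

**Probability Paths.** Let $u,v:\mathbb R^d\times[0,1]\to\mathbb R^d$ be the true and learned velocities. Both fields and their spatial Jacobians are continuous, and the Jacobians are bounded by an integrable function of $t$. Let $p_t,q_t$ be probability densities that are classical ($C^1$) solutions of

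$$
\partial_t p+\operatorname{div}(pu)=0,\qquad \partial_t q+\operatorname{div}(qv)=0,\qquad p_0=q_0>0. \tag{2.1}
$$

**Flows.** By standard ODE theory (Hartman, 1964), $u$ has a flow of $C^1$ diffeomorphisms $\psi_t$ of $\mathbb R^d$ with $\psi_0=\mathrm{id}$. Its Jacobian determinant $J_t$ obeys Liouville's formula $\dot J_t=(\operatorname{div}u_t)(\psi_t)J_t$. Together with (2.1), this gives $p_t(\psi_t)J_t=p_0$. Thus $p_t$ is positive and is the push-forward of $p_0$ by $\psi_t$. The same holds for $q_t$ and the flow of $v$.

**Two Trajectories.** Draw $X_0\sim p_0$, run the true ODE forward, and run the learned ODE backward from the point reached:

$$
\dot X_t=u_t(X_t),\qquad \dot Y_t=v_t(Y_t),\qquad Y_1=X_1. \tag{2.2}
$$

Then $X_t\sim p_t$ for every $t$. We never need the law of $Y_t$.

## 3 Kullback–Leibler (KL) Error Bound via Two Trajectories

This section expresses the KL divergence through (2.2) and then bounds it. Define the velocity error, the true score, the log density ratio and the *residual* by

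$$
w:=u-v,\qquad s:=\nabla\log p,\qquad r:=\log\frac pq,\qquad g:=\operatorname{div}w+w\cdot s=\frac{\operatorname{div}(pw)}{p}.
$$

**Lemma 3.1 (Two-Trajectory Identity).** Suppose that $\int_0^1\mathbb E\big[|w_t(X_t)|+|g_t(X_t)|\big]dt<\infty$. Let

$$
R:=r_1(X_1)+\int_0^1 g_t(X_t)\,dt .
$$

Then $\mathrm{KL}(p_1\|q_1)=\mathbb E R$, and on every trajectory

$$
R=\int_0^1 (w_t\cdot\nabla r_t)(X_t)\,dt=\int_0^1\big[g_t(X_t)-g_t(Y_t)\big]dt. \tag{3.1}
$$

*Proof.* See Appendix B.1. ∎

The first integral in (3.1) is a pathwise form of the known KL identity. The second contains no $q$, and it is the one that yields the explicit constants.

The next three assumptions are those of Su et al. (2025). The pointwise bounds hold for all $x\in\mathbb R^d$ and $t\in[0,1]$.

**Assumption 3.1 (Loss).** For some $\epsilon>0$, we have $\int_0^1\mathbb E_{p_t}|u_t-v_t|^2\,dt\le\epsilon^2$.

**Assumption 3.2 (True Score).** We have $|s_t|\le B_p(t)$ and $\|\nabla s_t\|\le U_p(t)$.

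**Assumption 3.3 (Velocities).** The fields $u,v$ are $C^2$ and $|\operatorname{div}w_t|\le K(t)$. Each $f\in\{u,v\}$ satisfies

$$
|f_t|\le M(t),\qquad \|\nabla f_t\|\le L(t),\qquad |\nabla\operatorname{div}f_t|\le H(t).
$$

As is implicit in the original statement, the time integrals that define the constants below are taken to be finite.

We use Grönwall's inequality in its classical integral form, with time reversed.

**Lemma 3.2 (Grönwall, 1919; Bellman, 1943).** Let $y\ge0$ be continuous and $L\ge 0$ integrable on $[0,1]$, and let $z\ge0$. If $y(t)\le z+\int_t^1L(\tau)y(\tau)\,d\tau$ for all $t$, then $y(t)\le z\exp\int_t^1L(\tau)\,d\tau$.

**Theorem 3.1 (KL Error Bounds).** Under Assumptions 3.1–3.3,

$$
\mathrm{KL}(p_1\|q_1)\le\epsilon\,\Big(\int_0^1\mathbb E_{p_t}|\nabla\log p_t-\nabla\log q_t|^2\,dt\Big)^{1/2} \tag{3.2}
$$

and

$$
\mathrm{KL}(p_1\|q_1)\le a_1\epsilon+a_2\epsilon^2, \tag{3.3}
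$$

where

$$
\Lambda:=\int_0^1L\,dt,\qquad a_1:=e^{\Lambda}\int_0^1(2LB_p+2H)\,dt,\qquad a_2:=e^{\Lambda}\Big(\int_0^1U_p^2\,dt\Big)^{1/2}.
$$

In particular, $\mathrm{KL}(p_1\|q_1)\le A_1\epsilon+A_2\epsilon^2$ with the constants of Su et al. (2025, Theorem 3.1), which are

$$
A_i=a_i\exp\int_0^1(K+B_pM)\,dt\ \ge\ a_i,\qquad i=1,2.
$$

*Proof Sketch.* Cauchy–Schwarz on the first integral in (3.1) gives (3.2). The integrand of the second is at most $(2H+2LB_p+U_p|w_t(X_t)|)\,|X_t-Y_t|$, and Lemma 3.2 bounds $|X_t-Y_t|$. Appendix B.2 gives the full proof. ∎

The functions $K$ and $M$ now serve only to ensure integrability.

**Remark 3.1 (Why the Residual Is Kept Whole).** One could instead write $p_1$ and $q_1$ by change of variables and estimate the source densities and the Jacobians separately. The estimate $|\log p_0(X_0)-\log p_0(Y_0)|\le B_p(0)|X_0-Y_0|$ then contributes $e^\Lambda B_p(0)\epsilon$. This has the right order in general, but it does not prove the theorem. For spatially constant fields, $L=H=0$, and the theorem asserts a purely quadratic bound. The difference $g_t(X_t)-g_t(Y_t)$ retains the cancellation needed for this.

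## 4 Discussion and Conclusion

The KL bound follows from the chain rule, one integration by parts, and the stability of an ODE. We do not recover the estimate of the score error that Su et al. (2025) obtain inside their proof, which is not part of their theorem. Their sample-size rates are separate statements, and we make no claim about them.

Assumption 3.2 excludes Gaussian densities, and Assumption 3.3 excludes nonzero linear fields. Our argument removes both restrictions.

**Proposition 4.1 (Unbounded Scores and Velocities).** Keep Assumptions 3.1–3.3, but omit the bounds involving $B_p$, $K$ and $M$. Suppose that $L$, $H$, $U_p^2$ and $LU_p$ are integrable. Then (3.2) holds, and

$$
\mathrm{KL}(p_1\|q_1)\le \epsilon\, e^{\Lambda}\int_0^1\big(2L\sqrt{d\,U_p}+2H\big)dt+\epsilon^2\Big(a_2+2e^{2\Lambda}\int_0^1LU_p\,dt\Big).
$$

*Proof.* See Appendix B.3. ∎

A Gaussian example checks the identity. Take $p_t=N(0,I)$, $u=0$ and $v=c\in\mathbb R^d$. Then $g_t(x)=c\cdot x$ and $X_t-Y_t=(1-t)c$. Hence (3.1) gives $R=|c|^2/2$, which is exactly $\mathrm{KL}(N(0,I)\|N(c,I))$.

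# Appendix

## A Related Work

**KL Bounds for Deterministic Flows.** Lu et al. (2022, Section 3) prove the KL identity and inequality (3.2) for diffusion ODEs. They bound the score error assuming a bound on the Hessian of the learned log density. Albergo et al. (2023, Lemma 21) state the identity for general velocities. Su et al. (2025) obtain $A_1$ and $A_2$ without assuming a bound on that Hessian. Theirs is the only earlier proof we know that gives these constants.

The closest recent work is the preprint *Conditional Flow Matching: Statistical Guarantees and Stability of Generation* (arXiv:2612.42058). According to its Section 7.2, its Theorem 5.3 controls KL for fields with Hölder divergences directly through the two terminal densities, and proves sharpness at every Hölder exponent in $(0,1]$. We know that theorem only from this description and have not compared the proofs, which may overlap. We claim no priority for the idea of bypassing the score error. Our contribution is the use of the centered formula (3.1) to obtain the full theorem, including its constants.

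**Characteristics and the Residual.** Integrating a log density along an ODE is the instantaneous change of variables of Chen et al. (2018). Antipov et al. (2026) track log density ratios along a single trajectory. Huang et al. (2024) use characteristics to bound the total variation error of probability flow ODEs. Huang et al. (2025, Proposition 3.1 and Theorem 3.3) identify $-pg$ as the forcing term for $p-q$ and bound total variation by $\frac12\int_0^1\mathbb E_{p_t}|g_t|\,dt$. A weighted divergence of the velocity error also appears in the likelihood error analysis of OuYang et al. (2026). The fact that $\mathbb E_{p_t}g_t=0$ is Stein's identity; see Gorham and Mackey (2015).

**Wasserstein Bounds.** Albergo and Vanden-Eijnden (2023) and Benton et al. (2024) compare trajectories with a common starting point to bound the 2-Wasserstein error. Estimate (B.1) below is this standard comparison, run backward in time.

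## B Proofs of the Results

### B.1 Proof of Lemma 3.1

Divide the equations in (2.1) by $p$ and $q$ respectively, and write $u=v+w$:

$$
(\partial_t+v\cdot\nabla)\log p=-\operatorname{div}u-w\cdot s,\qquad (\partial_t+v\cdot\nabla)\log q=-\operatorname{div}v.
$$

Subtracting gives $(\partial_t+v\cdot\nabla)r=-g$. By the chain rule,

$$
\frac{d}{dt}r_t(X_t)=(w_t\cdot\nabla r_t-g_t)(X_t),\qquad \frac{d}{dt}r_t(Y_t)=-g_t(Y_t).
$$

Integrate both equations over $[0,1]$. Since $r_0=0$ and $Y_1=X_1$, both left sides integrate to $r_1(X_1)$. This proves (3.1).

By definition, $\mathrm{KL}(p_1\|q_1)=\mathbb E\,r_1(X_1)$. By Fubini's theorem, it remains to show that $\mathbb E\,g_t(X_t)=0$ for almost every $t$. Fix a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$. Since $pg=\operatorname{div}(pw)$,

$$
\int\chi(x/n)\,g_t\,p_t\,dx=-\frac1n\int(\nabla\chi)(x/n)\cdot w_t\,p_t\,dx .
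$$

For almost every $t$, both $g_tp_t$ and $w_tp_t$ are integrable. Letting $n\to\infty$ gives $\int g_tp_t\,dx=0$. ∎

### B.2 Proof of Theorem 3.1

Lemma 3.1 applies, by Assumption 3.1 and the bound $|g|\le K+2MB_p$. Take the expectation of the first integral in (3.1) and apply Cauchy–Schwarz for the measure $p_t(x)\,dx\,dt$. This gives (3.2).

For (3.3), set

$$
Z:=\Big(\int_0^1|w_t(X_t)|^2dt\Big)^{1/2}.
$$

Assumption 3.1 gives $\mathbb EZ^2\le\epsilon^2$, and hence $\mathbb EZ\le\epsilon$.

**Distance Between the Trajectories.** The difference $X_t-Y_t$ vanishes at $t=1$ and has derivative $w_t(X_t)+v_t(X_t)-v_t(Y_t)$. Therefore $|X_t-Y_t|\le Z+\int_t^1L(\tau)|X_\tau-Y_\tau|\,d\tau$. By Lemma 3.2,

$$
|X_t-Y_t|\le e^{\Lambda}Z. \tag{B.1}
$$

**Increment of the Residual.** At each fixed time,

$$
g(x)-g(y)=\big[\operatorname{div}w(x)-\operatorname{div}w(y)\big]+\big[w(x)-w(y)\big]\cdot s(y)+w(x)\cdot\big[s(x)-s(y)\big].
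$$

The functions $\operatorname{div}w$, $w$ and $s$ have Lipschitz constants $2H$, $2L$ and $U_p$. Hence

$$
|g(x)-g(y)|\le\big(2H+2L\,|s(y)|+U_p\,|w(x)|\big)\,|x-y|. \tag{B.2}
$$

**Conclusion.** Put $x=X_t$ and $y=Y_t$. The second integral in (3.1) gives

$$
\begin{aligned}
|R|&\le e^{\Lambda}Z\int_0^1\big(2H+2LB_p+U_p\,|w_t(X_t)|\big)\,dt &&\text{(by (B.1), (B.2) and } |s|\le B_p)\\
&\le a_1Z+a_2Z^2 &&\text{(by Cauchy–Schwarz in } t).
\end{aligned}
$$

Taking expectations yields $\mathrm{KL}(p_1\|q_1)=\mathbb ER\le a_1\epsilon+a_2\epsilon^2$. ∎

### B.3 Proof of Proposition 4.1

We first verify the standard bound $\mathbb E_{p_t}|s_t|^2\le d\,U_p(t)$. Fix $t$, and let $\chi_n(x):=\chi(x/n)$ with $\chi$ as in Appendix B.1. Using $ps=\nabla p$ and integrating by parts,

$$
I_n:=\int\chi_n^2|s|^2p\,dx=-\int\big(\chi_n^2\operatorname{div}s+2\chi_n\nabla\chi_n\cdot s\big)p\,dx\le d\,U_p+\frac{2\sup|\nabla\chi|}{n}\sqrt{I_n}.
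$$

Each $I_n$ is finite, so $\limsup_n I_n\le d\,U_p$. Fatou's lemma gives the bound.

It follows that

$$
\mathbb E|g_t(X_t)|\le 2d\,L(t)+\big(d\,U_p(t)\;\mathbb E|w_t(X_t)|^2\big)^{1/2},
$$

which is integrable in $t$. Thus Lemma 3.1 applies, and (3.2) follows as before.

Estimates (B.1) and (B.2) use none of the omitted bounds. In (B.2), substitute $|s_t(Y_t)|\le|s_t(X_t)|+U_p(t)e^{\Lambda}Z$ to obtain

$$
|R|\le e^{\Lambda}Z\int_0^1\big(2H+2L\,|s_t(X_t)|\big)\,dt+\Big(a_2+2e^{2\Lambda}\int_0^1LU_p\,dt\Big)Z^2 .
$$

Take expectations and use $\mathbb E\big[Z\,|s_t(X_t)|\big]\le\epsilon\sqrt{d\,U_p(t)}$. ∎
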